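# A short proof of convergence and finite length for a differential inclusion in constrained optimization with regular subanalytic data

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Nistri and Quincampoix attached a differential inclusion to a minimization problem with locally Lipschitz data and a compact feasible set. The generalized gradient of the constraint is assumed to be bounded away from zero just outside that set. They showed that, for regular subanalytic data, every trajectory has finite length and tends to a constrained critical point. We give a short proof of this theorem. On each level of the cost we choose a point where the vector field is smallest. As a trajectory descends, the point chosen on its level moves at least as fast as the trajectory, and it traces a path of bounded variation. The proof uses no Łojasiewicz inequality, Sard theorem, stratification or curve selection lemma. From subanalytic geometry it takes only the fact that globally subanalytic sets form an o-minimal structure.**

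Notation:

$\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $B$: scalar product, norm and open unit ball of $\mathbf R^n$

$\mathrm{int}(Q)$, $\mathrm{bd}(Q)$, $d(\cdot,Q)$: interior of $Q$, boundary of $Q$, distance to $Q$

$N_Q(x)$: normal cone to $Q$ at $x$

$\partial f$: Clarke's generalized gradient of $f$

$\mathrm{Var}(y)$: total variation, jumps included, of a map $y$ of one real variable

## I. Introduction

Let $V,\phi:\mathbf R^n\to\mathbf R$ be locally Lipschitz, and suppose that $S=\{x:V(x)\le0\}$ is nonempty and compact. We are concerned with the problem

$$\min_S\phi \qquad \textbf{(MP)}$$

and with its set of critical points

$$C=\{x\in S:\ 0\in\partial\phi(x)+N_S(x)\}.$$

The standing hypothesis on the constraint is that, for some $R,m>0$,

$$\|\zeta\|\ge m\quad\text{whenever } x\in(S+RB)\setminus S \text{ and } \zeta\in\partial V(x). \qquad \textbf{(H1)}$$

Given $\sigma>0$, Nistri and Quincampoix [15] define on $S+RB$ the field

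$$F(x)=\begin{cases}-\partial\phi(x), & x\in \mathrm{int}(S),\\ -\partial\phi(x)-[0,\sigma]\partial V(x), & x\in\mathrm{bd}(S),\\ -\sigma\partial V(x), & x\notin S,\end{cases}$$

and study the Cauchy problem

$$x'(t)\in F(x(t))\ \text{ for almost all } t\ge0,\qquad x(0)=x_0. \tag{1}$$

A solution is a locally absolutely continuous map $x:[0,+\infty)\to S+RB$ satisfying (1). They also assume that, for some $\eta>0$,

$$V>\eta\ \text{ outside } S+RB. \qquad \textbf{(H2)}$$

Their main theorem ([15], Theorem 2) is the following.

*Let (H1) and (H2) hold, and let $V,\phi$ be subanalytic and regular. Then, for suitable $\sigma,r>0$, each solution of (1) with $x_0\in S+rB$ has finite length and tends to a point of $C$.*

Theorem 2 below gives this conclusion for every $\sigma>0$ and every solution, with a uniform bound on the length. Hypothesis (H2) and the choice of $\sigma$ and $r$ matter only for the existence of solutions (Remark 1).

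The proof in [15] follows Łojasiewicz [14] and Bolte, Daniilidis and Lewis [3]. It introduces a penalized cost, applies to it a nonsmooth Sard theorem and the nonsmooth Łojasiewicz inequality, and then traps the trajectory near a cluster point. A concise recent version of this scheme, for semiconvex functions, is ([11], Proposition 3.1). There too the difficulty lies in the quoted inequality. The uniform length bounds of [13], [10] and [12] rest on Kurdyka's extension of that inequality.

The work closest to ours uses a *talweg*, a curve that meets each level set where the slope is smallest, or nearly so. This idea goes back to Kurdyka [13]. The method of bounding a gradient trajectory by the length of a talweg is due to D'Acunto and Kurdyka [5], and talwegs of semiconvex functions are studied in [4]. Daniilidis and Drusvyatskiy ([6], Section 4) use a talweg to prove finite length for sweeping processes without a gradient inequality. They rely on Whitney stratifications and a Sard theorem. For a gradient flow, their method amounts to reparametrizing by the level and integrating the reciprocal of the least slope.

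We borrow the talweg, and simplify the way it is used. We keep the original time and let $y(t)$ be the point of the talweg on the level of $x(t)$. Since $\phi\circ y=\phi\circ x$, differentiating gives $\|x'\|\le\|y'\|$ in one line, namely (7). The slope is never inverted, so critical values need no attention. The talweg need not be continuous, so bounded variation is all that has to be proved about it. Neither a penalized cost nor a localization near a cluster point is needed.

Theorem 1 of [15] asserts convergence to the set $C$ for all locally Lipschitz data. In that generality the assertion fails, by an example of [7] (see Example 2). We prove it for regular data, which is the case that the main theorem requires.

## II. Main Results

### A. Trajectories for regular data

The generalized gradient of a locally Lipschitz function $f$ is locally bounded, with closed graph and nonempty convex values. When $f$ is regular ([16], Definition 7.25), one has $u\in\partial f(x)$ if and only if

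$$f(z)\ge f(x)+\langle u,z-x\rangle+o(\|z-x\|)\quad\text{as } z\to x; \tag{2}$$

see ([16], Theorem 8.6, Corollary 8.11 and Theorem 9.61). The cone $N_S(x)$ contains every vector $\nu$ such that

$$\langle\nu,z-x\rangle\le o(\|z-x\|)\quad\text{as } z\to x \text{ in } S \tag{3}$$

([16], Definition 6.3). We write

$$\Gamma=\{(z,v):z\in S,\ v\in F(z)\}.$$

This set is compact, being the union of the graph of $-\partial\phi$ over $S$ and the graph of $-\partial\phi-[0,\sigma]\partial V$ over $\mathrm{bd}(S)$.

Parts (a) and (b) of the next lemma are forms of the classical chain rule for regular functions (cf. [2], Lemma 1).

**Lemma 1:** *Let $V,\phi$ be regular, and let $y$ be a map from an open interval to $\mathbf R^n$ which is differentiable at the point $t$.*

*(a) If $V\circ y$ is differentiable at $t$, then $(V\circ y)'(t)=\langle\zeta,y'(t)\rangle$ for all $\zeta\in\partial V(y(t))$.*

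*(b) If $y$ takes values in $S$ and $\phi\circ y$ is differentiable at $t$, then $(\phi\circ y)'(t)=-\langle v,y'(t)\rangle$ for all $v\in F(y(t))$.*

*Moreover, $(c,0)\in\Gamma$ implies $c\in C$.*

*Proof.* By (2),

$$V(y(t+h))-V(y(t))\ge h\langle\zeta,y'(t)\rangle+o(|h|).$$

Dividing by $h$ and letting $h\to0$ from each side gives (a).

Let $(x,v)\in\Gamma$. Then $-v=u+\nu$, where $u\in\partial\phi(x)$ and $\nu$ satisfies (3). Indeed, at an interior point we take $\nu=0$. At a boundary point, $\nu=\rho\zeta$ with $\rho\ge0$ and $\zeta\in\partial V(x)$, and (3) follows from (2) because $V(z)\le0=V(x)$ for $z\in S$.

Taking $v=0$ proves the last assertion. In general, (2) and (3) give

$$\phi(z)\ge\phi(x)-\langle v,z-x\rangle+o(\|z-x\|)\quad\text{as } z\to x\text{ in }S,$$

and (b) follows in the same way as (a). □

**Theorem 1:** *Assume (H1), let $V,\phi$ be regular, and let $\sigma>0$. Let $x$ be a solution of (1), and put $V_0=\max\{V(x_0),0\}$. Then:*

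*(i) there is $\tau\in[0,V_0/(\sigma m^2)]$ such that $x(t)\in S$ for all $t\ge\tau$ and $\int_0^\tau\|x'\|\le V_0/m$;*

*(ii) $(\phi\circ x)'(t)=-\|x'(t)\|^2$ for almost all $t>\tau$;*

*(iii) every cluster point of $x(t)$ as $t\to+\infty$ lies in $C$, and hence $d(x(t),C)\to0$.*

*Proof.* The functions $V\circ x$ and $\phi\circ x$ are locally absolutely continuous. For almost all $t$ with $V(x(t))>0$, we apply Lemma 1(a) and (H1) to $\zeta=-x'(t)/\sigma$ and get

$$(V\circ x)'(t)=-\|\zeta\|\,\|x'(t)\|\le-m\|x'(t)\|\le-\sigma m^2. \tag{4}$$

So $V\circ x$ decreases on any interval where it is positive, and cannot pass from a nonpositive value to a positive one. The set where it is positive is therefore an interval $[0,\tau)$, possibly empty. Integrating (4) there gives (i).

Assertion (ii) is Lemma 1(b) with $v=x'(t)$.

Suppose that a cluster point $c$ is not in $C$. Then $(c,0)\notin\Gamma$, by Lemma 1. As $\Gamma$ is compact, there are $M,\delta>0$ such that every $(z,v)\in\Gamma$ satisfies $\|v\|\le M$, and satisfies $\|v\|\ge\delta$ if $\|z-c\|<\delta$. Whenever $t\ge\tau$ and $\|x(t)-c\|<\delta/2$, the trajectory stays in $c+\delta B$ during $[t,t+\delta/(2M)]$. By (ii), $\phi\circ x$ drops by at least $\delta^3/(2M)$ on that interval. This happens for arbitrarily large $t$, which is impossible for a bounded nonincreasing function. □

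### B. Finite length for regular subanalytic data

A subset of $\mathbf R^k$ is subanalytic if, near each point of $\mathbf R^k$, it is the projection of a bounded semianalytic set. A function is subanalytic if its graph is. We use one fact about these sets, which follows from Gabrielov's theorem of the complement (see [8]).

**(O)** *There is a class of subsets of the spaces $\mathbf R^k$, the globally subanalytic sets, which contains all semialgebraic sets and all bounded subanalytic sets. It is closed under finite unions, complements, products and coordinate projections. Its members contained in $\mathbf R$ are finite unions of points and intervals.*

We call these sets *definable*, and likewise the maps whose graphs belong to the class. Logical connectives correspond to Boolean operations and "there exists" to a projection. Hence any set described from definable sets by a finite formula, with quantifiers over real variables, is definable.

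**Theorem 2:** *Assume (H1), let $V,\phi$ be subanalytic and regular, and let $\sigma>0$. There is a finite constant $L$, depending only on $V$, $\phi$ and $\sigma$, such that every solution of (1) satisfies*

$$\int_0^{+\infty}\|x'(t)\|\,dt\le\frac{\max\{V(x_0),0\}}{m}+L \tag{5}$$

*and converges to a point of $C$.*

*Proof.* For $w\in\phi(S)$, the set $\Gamma_w=\{(z,v)\in\Gamma:\phi(z)=w\}$ is nonempty and compact. Among its pairs with least $\|v\|$, let $\gamma(w)$ be the lexicographically smallest first component $z$. Thus $\gamma(w)\in S$, $\phi(\gamma(w))=w$, and there is $p(w)\in F(\gamma(w))$ with

$$\|p(w)\|\le\|v\|\quad\text{for all }(z,v)\in\Gamma_w. \tag{6}$$

Put $\gamma(w)=0$ for $w\notin\phi(S)$.

The bounded map $\gamma:\mathbf R\to\mathbf R^n$ is definable. To see this, take a closed ball $D$ with $S\subset\mathrm{int}(D)$. The graphs of $\phi$ and $V$ over $D$ are bounded and subanalytic, hence definable. So are $S$, $\mathrm{int}(S)$ and $\mathrm{bd}(S)$. For $x\in S$ and $f\in\{\phi,V\}$, condition (2) is the formula

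$$\forall\varepsilon>0\ \exists\delta>0\ \forall z\in D:\quad \|z-x\|<\delta\ \Rightarrow\ f(z)\ge f(x)+\langle u,z-x\rangle-\varepsilon\|z-x\|.$$

Hence $\Gamma$ is definable. The minimizations that produce $\gamma$ from $\Gamma$ are also expressed by a finite formula.

The next lemma is a weak form of the monotonicity theorem ([9], Chapter 3). We include its proof, which is the textbook argument by signs, shortened by a familiar countability remark.

**Lemma 2:** *A bounded definable function $g:\mathbf R\to\mathbf R$ has finite total variation.*

*Proof.* Fix $w$. By (O), the sign of $g(s)-g(w)$ has a constant value $a(w)\in\{-1,0,1\}$ for $s$ slightly smaller than $w$, and a constant value $b(w)$ for $s$ slightly larger. The functions $a$ and $b$ are definable. So, apart from finitely many points, $\mathbf R$ is a finite union of open intervals on which both are constant. As $g$ is bounded, it suffices to show that $g$ is monotone on each such interval $J$.

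If $a$ or $b$ vanishes on $J$, then $g$ is constant on a subinterval, so both vanish. The case $a=b\ne0$ would make every point of $J$ a strict local extremum. But these points are countable, since each is the unique minimizer or maximizer on some interval with rational endpoints. Replacing $g$ by $-g$ if necessary, we may thus assume $a\le0\le b$ on $J$.

Given $w_1<w_2$ in $J$, let $s=\sup\{w\in[w_1,w_2]:g(w)\ge g(w_1)\}$. From $a(s)\le0$ we get $g(s)\ge g(w_1)$, and then $b(s)\ge0$ forces $s=w_2$. So $g$ is nondecreasing on $J$. □

We return to Theorem 2. Lemma 2, applied to each coordinate, shows that $L:=\mathrm{Var}(\gamma)$ is finite. Let $x$ be a solution, take $\tau$ from Theorem 1, and set

$$y(t)=\gamma(\phi(x(t))),\qquad t>\tau.$$

Then $y$ takes values in $S$ and $\phi\circ y=\phi\circ x$. Since $\phi\circ x$ is monotone, $\mathrm{Var}(y)\le L$. By Lebesgue's theorem, a map $y$ of bounded variation, continuous or not, is differentiable almost everywhere and satisfies $\int\|y'\|\le\mathrm{Var}(y)$.

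For almost all $t>\tau$ we have $(x(t),x'(t))\in\Gamma_w$, where $w=\phi(x(t))$. Theorem 1(ii), Lemma 1(b) and (6) then give

$$\|x'(t)\|^2=-(\phi\circ x)'(t)=-(\phi\circ y)'(t)=\langle p(w),y'(t)\rangle\le\|x'(t)\|\,\|y'(t)\|. \tag{7}$$

Hence $\|x'\|\le\|y'\|$ almost everywhere on $(\tau,+\infty)$, and $\int_\tau^{+\infty}\|x'\|\le L$. Together with Theorem 1(i), this is (5). A curve of finite length has a limit, which lies in $C$ by Theorem 1(iii). □

The main theorem is now proved. For completeness, we show that the same curve $\gamma$ yields a Łojasiewicz inequality, as in [13], and with it the rates of ([15], Theorem 3). Here we need one more classical fact, the Puiseux lemma (see [8]): immediately to the right of any $w_0$, a bounded definable function is the sum of a convergent power series in $(w-w_0)^{1/k}$, for some positive integer $k$.

**Theorem 3:** *Under the hypotheses of Theorem 2, let $c$ be the limit of a solution $x$. There are $\theta\in(0,1)$ and $\lambda>0$ such that*

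$$(\phi(z)-\phi(c))^\theta\le\lambda\|v\| \tag{8}$$

*for all $(z,v)\in\Gamma$ with $z$ near $c$ and $\phi(z)>\phi(c)$. For any such pair $\theta,\lambda$, as $t\to+\infty$:*

*(1) if $\theta>1/2$, then $\|x(t)-c\|=O\big(t^{-(1-\theta)/(2\theta-1)}\big)$;*

*(2) if $\theta=1/2$, then $\|x(t)-c\|=O\big(e^{-t/(2\lambda^2)}\big)$;*

*(3) if $\theta<1/2$, then $x(t)=c$ for all large $t$.*

*Proof.* Put $w_0=\phi(c)$, and expand the coordinates of $\gamma$ with a common $k\ge2$. For small $w-w_0>0$ we get $\|\gamma'(w)\|\le\lambda(w-w_0)^{-\theta}$, with $\theta=1-1/k$ and some $\lambda>0$. The definable set $\phi(S)$ has finitely many boundary points. So if $(z,v)\in\Gamma_w$ and $w-w_0>0$ is small, then $w$ is interior to $\phi(S)$. Lemma 1(b), applied to $\gamma$, and (6) give

$$1=-\langle p(w),\gamma'(w)\rangle\le\|v\|\,\|\gamma'(w)\|.$$

This proves (8).

The rest is the usual integration [14], [3]. Let $E(t)=\phi(x(t))-\phi(c)$, which is nonnegative for $t\ge\tau$. If $E$ vanishes at such a time, then $x$ is constant afterwards, by Theorem 1(ii). Otherwise, for almost all large $t$,

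$$-E'=\|x'\|^2\ge\lambda^{-1}E^\theta\|x'\|\ge\lambda^{-2}E^{2\theta}.$$

The first inequality integrates to $\|x(t)-c\|\le\lambda E(t)^{1-\theta}/(1-\theta)$. The bound $-E'\ge\lambda^{-2}E^{2\theta}$ gives $E=O(t^{-1/(2\theta-1)})$ if $\theta>1/2$, and $E=O(e^{-t/\lambda^2})$ if $\theta=1/2$. If $\theta<1/2$, it gives $(E^{1-2\theta})'\le-(1-2\theta)/\lambda^2$, which is incompatible with $E$ remaining positive. □

**Remark 1:** Under the hypotheses of Theorem 1 and (H2), solutions exist for large $\sigma$ and $x_0$ near $S$. Let $K$ bound $\partial\phi$ on $S+RB$. Take $\sigma>K/m$, and take $r\in(0,R)$ with $V<\eta$ on $S+rB$. Recall that an upper semicontinuous field with nonempty compact convex values admits local solutions ([1], Chapter 2).

A solution of $x'\in-\sigma\partial V(x)$ issued from $(S+rB)\setminus S$ reaches $S$ in finite time, by (4), without leaving the compact set $\{V\le\eta\}\subset S+RB$. To start from $S$, use the field equal to $F$ on $S$ and to $-\partial\phi-\sigma\partial V$ off $S$. It is upper semicontinuous with nonempty compact convex values. In $(S+RB)\setminus S$ its solutions satisfy $(V\circ x)'=-\langle\zeta,u+\sigma\zeta\rangle<0$, for some $u\in\partial\phi(x)$ and $\zeta\in\partial V(x)$. Those issued from $S$ therefore stay in $S$, extend to all $t\ge0$, and solve (1).

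**Remark 2:** In [15] the exponent $\theta$ is that of $W=\phi+\sigma\max\{V,0\}$ at $c$. If $0\le\rho\le\sigma$, then $W\ge\phi+\rho V$, with equality at every $z\in S$ where $\rho V(z)=0$. Vectors satisfying (2) always belong to the generalized gradient, so $-F(z)\subset\partial W(z)$ for $z\in S$. Since $W=\phi$ on $S$, any exponent in $(0,1)$ for $W$ satisfies (8). Thus Theorem 3 covers the rates stated there.

## III. Examples

The first example shows that $\gamma$ can jump and that (7) can be an equality. The second shows that regularity cannot be removed from Theorem 1.

*Example 1.* Take the data of ([15], Example 1), namely $S=[-2,-1]\times[-1,1]$, $V=d(\cdot,S)$ and $\phi(z)=\|z\|^2$, with $\sigma\ge2$. The least norm in $F(z)$ is $2|z_2|$ on the side $z_1=-1$, and $2\|z\|$ elsewhere in $S$. Hence

$$\gamma(w)=\begin{cases}(-1,-\sqrt{w-1}), & 1\le w\le2,\\ (-\sqrt w,\,0), & 2<w\le4,\\ (-2,-\sqrt{w-4}), & 4<w\le5,\end{cases}$$

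which is discontinuous at $w=2$. For the solution $x(t)=(-1,-e^{-2t})$ we have $y=x$.

*Example 2.* This construction is due to Daniilidis and Drusvyatskiy ([7], Theorem 5). Let $A\subset\mathbf R$ be a measurable set such that both $A$ and its complement meet every open interval in positive measure. Let $h$ be a primitive of the function equal to $2$ on $A$ and to $-2$ elsewhere, so that $\partial h\equiv[-2,2]$. On $\mathbf R^4$ put

$$V(z)=\|z\|-2,\qquad \phi(z)=z_1z_2+h(z_2)+z_3z_4+h(z_4).$$

Then (H1) and (H2) hold, and

$$\partial\phi(z)=\{z_2\}\times[z_1-2,z_1+2]\times\{z_4\}\times[z_3-2,z_3+2].$$

The periodic curve $x(t)=(\cos t,\sin t,-\sin t,\cos t)$ lies in $\mathrm{int}(S)$ and satisfies

$$-x'=(x_2,-x_1,x_4,-x_3)\in\partial\phi(x).$$

It therefore solves (1) for every $\sigma>0$. A point of $C$ has either $\|z\|=2$ or $z_2=z_4=0$. Along the curve, however, $\|x\|=\sqrt2$ and $x_2^2+x_4^2=1$. So this trajectory keeps a positive distance from $C$.
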